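# Depth-Free Regret for Monte Carlo Tree Search with Average Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Monte Carlo tree search with average backups. In such a search, a node judges each child only by its visit count and by the total reward of the simulations that went through it. UCT and the PUCT rule of AlphaZero are of this kind. Both are known to need a number of simulations that is super-exponential in the depth, even on a chain, and the best gap-free regret bound known to us for any such rule is exponential in the depth.

We show that this dependence on the depth can be removed. A child is itself a learner, so its parent must tolerate all the exploration done below it. Our rule, B-PUCT, replaces the square root of the parent's visit count in PUCT by a budget that each node inherits and divides according to the prior policy. On every tree with $M$ leaves and unknown random transitions, its expected regret after $T$ simulations is at most $5\sqrt{MT}$, which is minimax optimal up to the constant. For two-player games with chance, an arbitrary prior and an arbitrary value network, its average reward approaches or exceeds the value of a game in which each outcome is penalized in inverse proportion to its prior weight. We also prove that no monotone retuning of PUCT's exploration schedule gives such guarantees.

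## 1 Introduction

Many planning and game-playing programs choose their moves by Monte Carlo tree search. A simulation walks down a tree, obtains a reward, and adds that reward to the statistics of every node on its path. Each node picks a child by adding an exploration bonus to the child's average reward. UCT [12] uses the bonus of a standard bandit algorithm. The PUCT rule of AlphaGo Zero and AlphaZero [19, 21] is guided by a prior policy $P$. At node $i$, it picks the child $j$ that maximizes

$$Q[j]+c_{\rm puct}\sqrt{n[i]}\;\frac{P[i,j]}{n[j]+1},\tag{1}$$

where $Q$ is the average reward and $n$ is the visit count.

These rules can be extremely slow. Coquelin and Munos [4] and Orseau and Munos [18] exhibit a chain of depth $D$, with only $D+1$ leaves, on which UCT needs a tower of exponentials of simulations to reach the best leaf. On the same chain PUCT needs $2^{2^{D-O(\log D)}}$ simulations. Coquelin and Munos repair UCT by inflating its bonus, but their regret bound is of order $(1+\sqrt2)^D\sqrt T$. Levin tree search [17] has the guarantee one would want, since its effort is about the reciprocal of the prior probability of a solution. However, it applies to deterministic single-agent problems.

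This leaves two questions open. Can a rule that only backs up averages attain the optimal regret on trees of any depth? Can it have a Levin-type guarantee in the presence of noise, chance and an opponent? We answer both questions affirmatively.

Our starting point is the work of Hou [8] on multi-stage systems with end-to-end bandit feedback. Hou observes that a node whose children are learners has a third task besides exploration and exploitation, which he calls *education*. A child may look bad only because it has not yet learned, so its parent must keep sending it jobs. His algorithm educates by uniform sampling, and it passes one number down the tree, multiplied by a probability at each step.

We combine these two ingredients differently. The number that we pass down is the amount of reward that a subtree may lose while it learns. The root holds a budget $A$, and every node divides its budget among its children according to the prior. The resulting rule, B-PUCT, is essentially (1) with $c_{\rm puct}\sqrt{n[i]}$ replaced by the budget of $i$. A node's budget is the sum of its children's budgets, so the cost of education adds up over the tree and does not compound over its levels.

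We first analyze trees in which the learner makes every decision, and then add chance nodes and an opponent. When the prior gives equal weight to all $M$ leaves, the bounds are as follows.

| Rule | Trees | Regret |
|---|---|---|
| Modified UCT [4] | binary, no chance or opponent | $\tilde O\big((1+\sqrt2)^D\sqrt T+3^D\big)$ |
| B-PUCT | any shape, no chance or opponent | $\sqrt{MT/2}+M$ in expectation |
| B-PUCT | any shape, unknown chance | $5\sqrt{MT}$ in expectation |
| B-PUCT | any shape, unknown chance, any opponent | $3\sqrt{MT\ln(2M/\delta)}+M$ with probability $1-\delta$ |

For a general prior, $M$ is replaced by the reciprocal prior weight of the outcomes of a good strategy, however large the rest of the tree is. The analysis also covers trees that grow by one node per simulation, with no assumption on the accuracy of the value network. In self-play it bounds the error of the root value and of the root visit distribution.

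We then prove two lower bounds. The first shows that, on trees without chance or an opponent, the trade-off set by $A$ is optimal up to constants among all policies. The second shows that replacing $c_{\rm puct}\sqrt{n[i]}$ in (1) by any nondecreasing function of $n[i]$, even one tuned to $T$, leaves nearly linear regret on a chain of depth $O(\log\log T)$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents B-PUCT and treats the simplest trees. Section 5 handles chance and opponents, Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Related Work

**Search with average backups.** Besides the results of [4, 12, 18] described above, Shah, Xie and Xu [20] show that a polynomial bonus gives value error $O(T^{-1/2})$, with a constant that depends on the instance and the depth. Later work extends finite-time analysis to continuous and partially observed problems [6, 13]. The closest algorithm to ours is the modified UCT of [4], which adds a bound on a child's regret to its bonus. A similar idea is used for combining bandit algorithms in [5]; see also [1]. In [4] the bound grows by a constant factor at every level.

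**Search with other backups.** Flat UCB and BAST [4], and best-arm identification methods for game trees [10, 15], work with statistics of individual leaves. Optimistic value iteration attains minimax rates in episodic Markov decision processes [3], and the removal of logarithmic factors there is studied in [24]. Without chance or an opponent, one can ignore the tree and run MOSS [2], or its unbalanced version [14], on the leaves. This already gives the order of regret that Theorem 1 gives against a leaf. The new content of that theorem is that average backups suffice.

**Policy-guided search.** Levin tree search [17] and its extension [16] bound the search effort in terms of the prior probability of a solution in deterministic single-agent problems. Orseau and Lelis [16] point out that PUCT lacks such a guarantee. We know of no earlier guarantee of the form of Theorems 2 and 3.

**Ideas that we borrow.** Education, and the multiplicative message from parent to child, come from Hou [8]. He proves regret $O(T^{D/(D+1)})$ for adversarial costs, a setting that our results do not cover. A bonus of order $\sqrt T/n$, up to logarithms, was used for ordinary bandits by Simchi-Levi, Zheng and Zhu [22]. Arguing from the lowest value that an index ever takes is familiar from [2, 23]. The line-crossing bounds are standard [9], and the summation of variances along a path is in the spirit of [3].

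## 3 System Model

A search problem is a finite tree with root $r$, depth $D$ and $M$ leaves. The set of children of a non-leaf node $i$ is $\mathcal C_i$, and $|\mathcal C_i|\ge2$. We write $k\preceq i$ if $k$ lies in the subtree of $i$, which includes $i$ itself. Every non-leaf node is a *max node*, a *min node* or a *chance node*.

In each round $t$, a simulation starts at $r$ and moves down the tree.

- At a max node, the learner chooses the child.
- At a min node, an opponent chooses the child. The opponent may know the instance and the whole past, but not future random draws.
- At a chance node $i$, the child is drawn independently from an unknown distribution $p[i,\cdot]$.
- At a leaf, the reward $y[t]$ is drawn independently from an unknown distribution on $[0,1]$ attached to that leaf.

Practical programs grow the tree gradually. To cover this, we fix a set $\mathcal E$ of non-leaf nodes. The *first* simulation that reaches $i\in\mathcal E$ stops there, and its reward is a fixed number $w[i]\in[0,1]$, such as the output of a value network. Taking $\mathcal E=\emptyset$ gives the model of [4]. Taking all non-leaf nodes gives the expansion scheme of AlphaZero. We let $d[i]$ be the number of proper ancestors of $i$ in $\mathcal E$.

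Let $n[i,t]$ be the number of rounds up to $t$ that reach $i$, and let $S[i,t]$ be the sum of their rewards. Both are zero at $t=0$.

**Definition 1.** A rule has *average backups* if every max node $i$ selects a child $j$ that maximizes an index computed from $S[j,\cdot]$, $n[j,\cdot]$, $n[i,\cdot]$ and constants fixed before the search.

The *value* $v[i]$ of a leaf is its mean reward. The value of a max, min or chance node is the maximum, minimum or expectation of the values of its children. The regret is
$$R_T=T\,v[r]-S[r,T].$$

The *floor* $\mu[i]$ is the smallest of the means of the leaves $k\preceq i$ and the numbers $w[k]$ with $k\preceq i$, $k\in\mathcal E$. For a leaf, $\mu[i]=v[i]$. Given everything that has happened up to the moment a simulation reaches $i$, its reward has mean at least $\mu[i]$.

Finally, the learner has a *prior*, which is a distribution $P[i,\cdot]$ on $\mathcal C_i$ for every non-leaf node $i$. At min and chance nodes it need not describe the true behavior. The *weight* of a node is given by $\pi[r]=1$ and $\pi[j]=\pi[i]P[i,j]$. The *leaf-uniform* prior takes $P[i,j]$ proportional to the number of leaves in the subtree of $j$, so that every leaf has weight $1/M$.

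## 4 Preliminary: Search without Chance or Opponents

B-PUCT has one parameter $A>0$. Node $i$ has the *budget* $a[i]=A\pi[i]$, so that

$$a[i]=\sum_{j\in\mathcal C_i}a[j].\tag{2}$$

Budgets are computed on the way down, and a simulation costs the same as in PUCT.

> **Algorithm 1: B-PUCT (one simulation)**
>
> 1. Set $i\leftarrow r$ and $a[r]\leftarrow A$.
> 2. While $i$ is neither a leaf nor an unvisited node of $\mathcal E$:
>    - Set $a[j]\leftarrow a[i]P[i,j]$ for $j\in\mathcal C_i$.
>    - If $i$ is a max node, move to the child $j$ with the largest index $\dfrac{S[j]+a[j]}{n[j]+1}$, breaking ties in a fixed order.
>    - Otherwise, move to the child chosen by chance or by the opponent.
> 3. Obtain the reward $y$. Add $1$ to $n$ and $y$ to $S$ at every node on the path.

**Remark 1.** The index of $j$ is at least $\theta$ as long as its total reward falls short of $\theta(n[j]+1)$ by at most $a[j]$. The budget is therefore the loss that the parent accepts while $j$ learns. By (2), it covers the losses that $j$ accepts from its own children.

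We compare B-PUCT with strategies that may stop before they reach a leaf.

**Definition 2.** A *plan* $\sigma$ is a connected set of nodes in which every node is of one of three types:

- a *terminal*, which has no child in $\sigma$;
- a max node with exactly one child in $\sigma$;
- a min or chance node with all its children in $\sigma$.

Nodes of the last two types are *inner* nodes. The highest node of $\sigma$ is its *top*.

The *net budget* of a node $k$, and the *reserve* of a node $i$ of a plan, are
$$c[k]=\max\{0,\;a[k]-d[k]-1\},\qquad b[i]=\sum_{\text{terminals }k\preceq i}c[k].$$

Consider a function $\theta:\sigma\to[0,1]$. For a round $s$ that reaches $\sigma$, let $x$ be the last node of $\sigma$ on its path. The *virtual reward* is $z[s]=y[s]$ if $x$ is a terminal, and $z[s]=\theta[x]$ otherwise. For $i\in\sigma$, let $Z[i,t]$ be the sum of $z[s]-\theta[i]$ over the rounds $s\le t$ that reach $i$. Telescoping along each path gives

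$$Z[i,t]=\sum_{\text{terminals }k\preceq i}\big(S[k,t]-\theta[k]n[k,t]\big)+\sum_{\text{inner }x\preceq i}\ \sum_{j\in\mathcal C_x\cap\sigma}n[j,t]\big(\theta[j]-\theta[x]\big).\tag{3}$$

All our upper bounds rest on the next lemma. It holds on every sample path and for every kind of tree, and $\theta$ may depend on the sample path.

**Lemma 1.** Suppose that $\theta$ takes the same value at each inner max node and at its child in $\sigma$. Suppose also that every $i\in\sigma$ with $\theta[i]>0$ satisfies $b[i]>0$ and $Z[i,t]\ge-b[i]$ for all $t$. Then, under B-PUCT,
$$S[i,t]+a[i]\ge\theta[i]\,(n[i,t]+1)\qquad\text{for all }i\in\sigma,\ t\ge0.$$

*Proof.* We use induction from the terminals upward. The claim is trivial if $\theta[i]=0$, so let $\theta[i]>0$. Let $K$ be the set of terminals $k\preceq i$ with $c[k]>0$. It is nonempty because $b[i]>0$. Let $J$ be the set of nodes outside $\sigma$ whose parent is an inner max node $x\preceq i$. Repeated use of (2) gives

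$$\sum_{k\in K}a[k]+\sum_{j\in J}a[j]\le a[i].\tag{4}$$

We compare real and virtual rewards over the rounds up to $t$ that reach $i$. There are three kinds of round.

*Rounds that reach a terminal.* Here the two rewards agree.

*Rounds that stop at an inner node $x\in\mathcal E$.* There is at most one such round for each $x$, and its real reward is below its virtual reward by at most $\theta[x]\le1$. If $\theta[x]>0$, then $b[x]>0$, so $x$ is an ancestor of a node in $K$. The total shortfall is therefore at most $\sum_{k\in K}d[k]$.

*Rounds that leave $\sigma$ through some $j\in J$.* Let $x$ be the parent of $j$, and let $s\le t$ be the last round in which $j$ is selected. By the induction hypothesis, the child of $x$ in $\sigma$ always has index at least $\theta[x]$. So the index of $j$ in round $s$ is also at least $\theta[x]$, and
$$S[j,t]+a[j]\ \ge\ S[j,s-1]+a[j]\ \ge\ \theta[x]\,(n[j,s-1]+1)=\theta[x]\,n[j,t].$$
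The total shortfall of the rounds through $j$ is therefore at most $a[j]$.

The virtual rewards sum to $\theta[i]n[i,t]+Z[i,t]$, and $Z[i,t]\ge-\sum_{k\in K}(a[k]-d[k]-1)$. Subtracting the shortfalls and using (4), we get
$$S[i,t]\ \ge\ \theta[i]n[i,t]-\sum_{k\in K}(a[k]-1)-\sum_{j\in J}a[j]\ \ge\ \theta[i]n[i,t]-a[i]+1.$$
Since $\theta[i]\le1$, the claim follows. ∎

**Remark 2.** One may also use the index $Q[j]+a[j]/(n[j]+1)$, with the plain average $Q$ of (1) and a default value in $[0,1]$ for unvisited children. This index equals $(S[j]+Q[j]+a[j])/(n[j]+1)$. In the proof, each $j\in J$ whose parent has $\theta[x]>0$ then loses at most one more unit. Hence Lemma 1 and Theorems 1–3 hold for this index once $d[k]$ is increased by $\sum_x(|\mathcal C_x|-1)$, where $x$ ranges over the max nodes that are proper ancestors of $k$.

It remains to find a good $\theta$. For a sequence $Y=(Y_1,Y_2,\dots)$ in $[0,1]$, a number $\mu\in[0,1]$ and $\alpha>0$, define
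$$\Gamma(Y,\mu,\alpha)=\min\Big\{\mu,\ \inf_{n\ge1}\frac{Y_1+\dots+Y_n+\alpha}{n}\Big\}.$$
By construction, $\Gamma\in[0,\mu]$ and

$$\sum_{m=1}^n(Y_m-\Gamma)\ge-\alpha\qquad\text{for all }n\ge0.\tag{5}$$

**Lemma 2.**

(a) If $E[Y_m\mid Y_1,\dots,Y_{m-1}]\ge\mu$ for all $m$, then $E[\Gamma]\ge\mu-\frac1{8\alpha}$.

(b) If the $Y_m$ are i.i.d. with mean $\mu$ and variance $V$, and $\alpha\ge2$, then $E[\Gamma]\ge\mu-V/\alpha$.

The proof is in Appendix A.

For trees without min nodes we use the following construction. Draw in advance an infinite i.i.d. sequence for every leaf and every chance node, and let the $m$-th draw at a node be the $m$-th entry of its sequence. Decisions inside the subtree of $k$ depend only on statistics inside that subtree and on fixed budgets. So the rewards of the successive visits to $k$ form an initial segment of an infinite sequence $Y[k]$, namely the reward sequence of B-PUCT run on that subtree alone with budget $a[k]$. The sequence $Y[k]$ depends only on the entries drawn in that subtree. It satisfies the hypothesis of Lemma 2(a) with $\mu=\mu[k]$.

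**Theorem 1.** Suppose that all non-leaf nodes are max nodes. For every node $k$ with $c[k]>0$,
$$E[R_T]\le T\,(v[r]-\mu[k])+A+\frac{T}{8\,c[k]}.$$
If $k$ is a leaf with a deterministic reward, the last term can be dropped.

*Proof.* Let $\sigma$ be the path from $r$ to $k$. Give all its nodes the same number $\theta=\Gamma(Y[k],\mu[k],c[k])$. By (3) and (5), every $i\in\sigma$ has
$$Z[i,t]=S[k,t]-\theta\,n[k,t]\ge-c[k]=-b[i].$$
Lemma 1 gives $S[r,T]\ge\theta T-A$, and Lemma 2(a) bounds $E[\theta]$. For a deterministic leaf, $\theta=\mu[k]$. ∎

**Corollary 1.** If moreover $\mathcal E=\emptyset$, the prior is leaf-uniform and $A=M+\sqrt{MT/8}$, then $E[R_T]\le\sqrt{MT/2}+M$.

*Proof.* Apply Theorem 1 to an optimal leaf, for which $c[k]=\sqrt{T/(8M)}$. ∎

**Remark 3.** Suppose that one leaf $k$ has reward $1$ and that all other rewards and evaluations are $0$. If $A>(d[k]+1)/\pi[k]$, Theorem 1 shows that at most $A$ simulations miss $k$. This is the form of the guarantee of Levin tree search [17].

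**Remark 4.** Theorem 1 also applies to non-leaf nodes, so B-PUCT benefits from smoothness without knowing it. Coquelin and Munos note that their modified UCT does not. Take a binary tree with $P\equiv1/2$ and $\mathcal E=\emptyset$, and suppose that some node at depth $h$ has floor at least $v[r]-\eta_h$. Then
$$E[R_T]\le A+T\min_h\big(\eta_h+2^{h+1}/A\big).$$
This follows from Theorem 1 when $A\ge2^{h+1}$ and is trivial otherwise. For $\eta_h=2^{-sh}$ and a deep enough tree, the bound is $O(A+TA^{-s/(1+s)})$. This is the trade-off that Hadiji [7] identified for continuum-armed bandits, here without logarithmic factors.

## 5 Search with Chance and Opponents

### 5.1 Chance nodes

Every chance node is a new source of noise, and absorbing that noise uses part of the reserve. Splitting a terminal's reserve among all its ancestors would bring back the depth. We instead hold a tournament in which each terminal supports at most one ancestor. The tournament is used only in the analysis.

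Let the tree have no min nodes, and let $\sigma$ be a plan with top $r$. For $i\in\sigma$, let $\rho[i]$ be the product of the chance probabilities on the path from $r$ to $i$. Thus $\rho[i]$ is the sum of $\rho[k]$ over the terminals $k\preceq i$. For a function $\theta$ and an inner chance node $i$, write $\bar\theta[i]$ and $V[i]$ for the mean and variance of $\theta[j]$ when $j\sim p[i,\cdot]$.

**Lemma 3.** Let $\alpha[k]>0$ be given for every terminal $k$. For $i\in\sigma$, let $\beta[i]$ be the largest $\alpha[k]$ over the terminals $k\preceq i$. For an inner chance node $i$, let $\alpha[i]$ be the second largest of the numbers $\beta[j]$, $j\in\mathcal C_i$, counted with multiplicity.

(a) For every $i\in\sigma$,
$$\sum_{\text{inner chance }x\preceq i}\alpha[x]\le\sum_{\text{terminals }k\preceq i}\alpha[k].$$

(b) Let $\theta:\sigma\to[0,1]$ take the same value at each inner max node and at its child in $\sigma$, and let $\theta[i]\le\bar\theta[i]$ at each inner chance node. Then
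$$\sum_{\text{inner chance }i}\frac{\rho[i]V[i]}{\alpha[i]}\le2\sum_{\text{terminals }k}\frac{\rho[k]}{\alpha[k]}.$$

The proof is in Appendix B.

**Theorem 2.** Suppose that there are no min nodes. Let $\sigma$ be a plan with top $r$ whose terminals all have $c[k]\ge4$. Then, for every $T$,
$$E\big[S[r,T]\big]\ \ge\ T\sum_{\text{terminals }k}\rho[k]\Big(\mu[k]-\frac5{c[k]}\Big)-A.$$

*Proof.* Put $\alpha[k]=c[k]/2$ on the terminals, and extend $\alpha$ to the inner chance nodes as in Lemma 3. All these numbers are at least $2$. Define a random function $\theta$ from the terminals upward.

- At a terminal, $\theta[k]=\Gamma(Y[k],\mu[k],\alpha[k])$.
- At an inner max node, $\theta$ is copied from the child in $\sigma$.
- At an inner chance node $i$ with pre-drawn children $J_1,J_2,\dots$, we set $\theta[i]=\Gamma\big((\theta[J_m])_{m\ge1},\ \bar\theta[i],\ \alpha[i]\big)$.

By (5), each terminal or inner chance node $x$ contributes at least $-\alpha[x]$ to (3). Inner max nodes contribute zero. Lemma 3(a) then gives
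$$Z[i,t]\ge-2\sum_{\text{terminals }k\preceq i}\alpha[k]=-b[i].$$
So Lemma 1 applies, and $S[r,T]\ge T\theta[r]-A$.

We now bound $E[\theta[r]]$. Telescoping over $\sigma$ gives
$$\theta[r]=\sum_{\text{terminals }k}\rho[k]\theta[k]-\sum_{\text{inner chance }i}\rho[i]\big(\bar\theta[i]-\theta[i]\big).$$
At a terminal, Lemma 2(a) gives $E[\theta[k]]\ge\mu[k]-1/(8\alpha[k])$.

At an inner chance node $i$, the numbers $\theta[j]$, $j\in\mathcal C_i$, depend only on entries drawn strictly below $i$. They are therefore independent of $J_1,J_2,\dots$. Conditioning on them and using Lemma 2(b) gives $E[\bar\theta[i]-\theta[i]]\le E[V[i]]/\alpha[i]$.

Lemma 3(b) holds on every sample path. Hence
$$E\big[\theta[r]\big]\ge\sum_{\text{terminals }k}\rho[k]\Big(\mu[k]-\frac1{8\alpha[k]}-\frac2{\alpha[k]}\Big).$$
The two subtracted terms add up to $17/(4c[k])\le5/c[k]$. ∎

To read the bound, let $W=\sum_k\rho[k]/\pi[k]$ be the expected reciprocal weight of the terminal that the plan reaches. If $a[k]\ge2d[k]+8$ at all terminals, then $c[k]\ge a[k]/2$, and the regret against the plan is at most $A+10TW/A$. The size of the tree outside the plan plays no role.

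**Corollary 2.** Suppose that there are no min nodes, $\mathcal E=\emptyset$, the prior is leaf-uniform and $A=M+2\sqrt{MT}$. Then $E[R_t]\le5\sqrt{MT}$ for all $t\le T$.

*Proof.* If $T<4M$, then $R_t\le T\le2\sqrt{MT}$. Otherwise every leaf has $c[k]=2\sqrt{T/M}\ge4$. Apply Theorem 2 to an optimal strategy, continued to the leaves. This gives $E[R_t]\le M+4.5\sqrt{MT}$, and $M\le\sqrt{MT}/2$. ∎

If $T$ is unknown, restart the search at the rounds $2^m$, tuned for $2^m$ simulations. Summing Corollary 2 over $2^m\le T$ gives $E[R_T]\le18\sqrt{MT}$ for every $T$.

### 5.2 Opponents

An opponent can steer toward the part of a plan where the learner has been least lucky. We therefore use deterministic thresholds and a union bound. This costs a logarithmic factor, and it removes the condition on the terminals.

Fix $\delta\in(0,1)$. Let $N\ge1$ be any upper bound on the number of nodes with $a[i]>1$. That number is at most $2M$. It is also at most $(D+1)A$, because the budgets at each depth sum to at most $A$. Put
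$$\Lambda=\ln\frac N\delta,\qquad g[i]=\min\Big\{1,\ \frac{9\Lambda}{8\,c[i]}\Big\},$$
with $g[i]=1$ when $c[i]=0$.

In the *penalized game*, the learner may stop at any node $i$ and collect $\mu[i]-g[i]$, and must stop at a leaf. Its value at a leaf is $u[i]=\mu[i]-g[i]$. At a max, min or chance node, $u[i]$ is the larger of $\mu[i]-g[i]$ and the maximum, minimum or expectation of $u$ over the children.

**Theorem 3.** For every tree, prior, set $\mathcal E$, evaluations $w$ and opponent, with probability at least $1-\delta$,
$$S[i,t]\ge u[i]\,n[i,t]-a[i]\qquad\text{for all nodes }i\text{ and all }t\ge0.$$
In particular, $S[r,T]/T\ge u[r]-A/T$ for all $T$.

*Proof.* Call $i$ a stopping node if $u[i]=\mu[i]-g[i]$. At every other max node, fix a child with the largest $u$. From any node $i$, these choices generate a plan $\sigma_i$ with top $i$, whose terminals are the first stopping nodes encountered. If $x\in\sigma_i$, then $\sigma_x$ is the part of $\sigma_i$ in the subtree of $x$. So $b[x]$, and the quantities $\theta[x]$ and $Z[x,t]$ below, are the same in all these plans.

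*Step 1: thresholds.* Call $i$ *funded* if $b[i]\ge\Lambda$. A funded node has $a[i]>1$, so there are at most $N$ of them. Put $\lambda[i]=\Lambda/b[i]$ if $i$ is funded, and $\lambda[i]=1$ otherwise. Going down a plan, $b$ does not increase, so $\lambda$ does not decrease. Define $\theta$ as follows.

- At a stopping node, $\theta[k]=\max\{0,\mu[k]-\lambda[k]/8\}$ if $k$ is funded, and $\theta[k]=0$ otherwise.
- At any other max node, $\theta$ is copied from the fixed child.
- At any other min node, $\theta$ is the minimum over the children.
- At any other chance node, $\theta[i]=\bar\theta[i]-\lambda[i]V[i]$.

Since $V[i]\le\bar\theta[i]$, all these numbers lie in $[0,1]$. If $i$ is not funded, then no node of $\sigma_i$ is funded, and so $\theta[i]=0$.

*Step 2: the reserves suffice.* Fix a funded node $i$ and write $\lambda=\lambda[i]$. We claim that, for every $x\in\sigma_i$ and every round $s$, conditionally on all events up to the moment the simulation reaches $x$,

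$$E\big[e^{-\lambda(z[s]-\theta[x])}\big]\le1.\tag{6}$$

We argue upward from the terminals, using $\lambda\le\lambda[x]\le1$.

At a terminal with $\theta[x]=0$, (6) holds because $z[s]\ge0$. At any other terminal, Hoeffding's lemma bounds the left side by $\exp(\lambda^2/8-\lambda\lambda[x]/8)\le1$.

If the simulation stops at an inner node $x$, or leaves the plan there, then $z[s]=\theta[x]$. If it moves from a max or min node $x$ to a child $j$ in the plan, then $\theta[j]\ge\theta[x]$, and (6) for $j$ implies (6) for $x$.

If it moves on from a chance node $x$, we use (6) for the children and the inequality $e^q\le1+q+q^2$ for $q\le1$. The left side of (6) is then at most
$$e^{-\lambda\lambda[x]V[x]}\sum_jp[x,j]\,e^{\lambda(\bar\theta[x]-\theta[j])}\ \le\ e^{-\lambda\lambda[x]V[x]+\lambda^2V[x]}\ \le\ 1.$$
This proves (6).

Taking $x=i$ shows that $e^{-\lambda Z[i,t]}$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, the probability that $Z[i,t]<-b[i]$ for some $t$ is at most $e^{-\lambda b[i]}=\delta/N$. Take a union bound over the funded nodes. With probability at least $1-\delta$, Lemma 1 applies to every $\sigma_i$ and gives $S[i,t]\ge\theta[i]n[i,t]-a[i]$ for all $i$ and $t$.

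*Step 3: the thresholds are large.* Let $\varphi[i]=\theta[i]-\lambda[i]\theta[i]^2$, so that $0\le\varphi[i]\le\theta[i]$. We show by induction that $\varphi[i]\ge u[i]$.

At a stopping node with $g[k]=1$, we have $u[k]\le0$. A stopping node with $g[k]<1$ is funded, since $b[k]=c[k]>\Lambda$. For such a node,
$$\varphi[k]\ge\mu[k]-\tfrac98\lambda[k]=u[k].$$

At any other max or min node, let $j$ be the child from which $\theta[i]$ is taken. Since $\lambda[i]\le\lambda[j]$, we have $\varphi[i]\ge\varphi[j]\ge u[j]\ge u[i]$.

At any other chance node,
$$u[i]\le\sum_jp[i,j]\varphi[j]\le\bar\theta[i]-\lambda[i]\big(\bar\theta[i]^2+V[i]\big)=\theta[i]-\lambda[i]\bar\theta[i]^2\le\varphi[i].$$

Hence $\theta[i]\ge u[i]$ at every node, and the theorem follows from Step 2. ∎

**Corollary 3.** Let $\mathcal E=\emptyset$, let the prior be leaf-uniform, and put $\Lambda=\ln(2M/\delta)$ and $A=M+\sqrt{MT\Lambda}$. Against any opponent, $R_T\le M+3\sqrt{MT\Lambda}$ with probability at least $1-\delta$.

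*Proof.* Every leaf has $g[k]\le\frac98\sqrt{M\Lambda/T}$, so $u[r]\ge v[r]-\frac98\sqrt{M\Lambda/T}$. Now apply Theorem 3. ∎

In *self-play*, the min nodes also run B-PUCT, with the rewards $1-y$, the same $A$, and a prior of their own. Call a strategy optimal if it selects a child of best value at each of the player's nodes.

**Corollary 4.** Let the root be a max node outside $\mathcal E$. Suppose that each player has an optimal strategy under which every reachable leaf has weight at least $1/W$ in that player's prior. Put
$$\Lambda=\ln\frac{(D+1)T}{\delta},\qquad A=W(D+1)+\sqrt{WT\Lambda},\qquad\varepsilon=\frac{W(D+1)}T+3\sqrt{\frac{W\Lambda}T}.$$
Then in self-play, for any evaluations $w$, with probability at least $1-2\delta$,
$$\Big|\frac{S[r,T]}T-v[r]\Big|\le\varepsilon\qquad\text{and}\qquad\sum_{j\in\mathcal C_r}\frac{n[j,T]}T\,v[j]\ge v[r]-2\varepsilon.$$

*Proof.* If $A>T$, then $\varepsilon>1$ and there is nothing to prove. Otherwise $N=(D+1)T$ is a valid choice for both players. Let $\kappa=\frac98\sqrt{W\Lambda/T}$, and note that $\kappa+A/T\le\varepsilon$.

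Each leaf reachable under the max player's strategy has $c[k]\ge\sqrt{T\Lambda/W}$, and hence $g[k]\le\kappa$. By induction, $u[i]\ge v[i]-\kappa$ at every node reachable under that strategy. Theorem 3 gives $S[r,T]\ge T(v[r]-\varepsilon)$.

All children of the root are reachable under the min player's strategy. The same argument gives $S[j,T]\le n[j,T](v[j]+\kappa)+a'[j]$ for each of them, where $a'$ denotes the min player's budgets. Summing over $j$,
$$S[r,T]\le\sum_jn[j,T]v[j]+\varepsilon T\le T(v[r]+\varepsilon).$$
Both claims follow. ∎

As an example, take an alternating game of even depth $D$ with $B$ moves per position. Suppose that each player's prior puts mass at least $q$ on a best move at its own nodes and is uniform at the other player's nodes. Then $W=(B/q)^{D/2}$. As $q\to1$, this tends to $B^{D/2}$, the order of the cost of alpha-beta search with perfect move ordering [11].

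## 6 Regret Lower Bounds and the Need for Inherited Budgets

Theorem 1 pays $A$ for education and about $T/(A\pi[k])$ for the risk of giving up on a good node $k$. Every policy faces the same trade-off. The argument is that of Lattimore [14], adapted to subtrees.

**Theorem 4.** Suppose that all non-leaf nodes are max nodes and that $\mathcal E=\emptyset$. Let $\mathcal K$ be a set of nodes whose subtrees are disjoint and miss at least one leaf. Suppose that $\sum_{k\in\mathcal K}\pi[k]\ge1/2$ and that $4\le A\pi[k]\le\sqrt T$ for all $k\in\mathcal K$. Then every policy satisfies at least one of the following.

1. There are Bernoulli rewards under which all leaves outside these subtrees are optimal and $E[R_T]\ge A/200$.
2. For some $k\in\mathcal K$, there are Bernoulli rewards under which all leaves in the subtree of $k$ are optimal and $E[R_T]\ge T/(2A\pi[k])$.

The proof is in Appendix C. Take the leaf-uniform prior, let $\mathcal K$ consist of all leaves but one, and put $A=\sqrt{MT}$. For $T\ge16M$, every policy then has worst-case regret at least $\sqrt{MT}/200$. So over trees with $M$ leaves, Corollaries 1 and 2 are optimal up to constants, and Corollary 3 is optimal up to its logarithm.

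We next ask whether the budget has to come from the parent, or whether a node could compute it from its own visit count.

**Definition 3.** A *count-based rule* selects at node $i$ the child that maximizes
$$Q[j]+f(n[i])\,\frac{P[i,j]}{n[j]+1}.$$
Here $f\ge0$ is a nondecreasing function, common to all nodes, that may depend on $T$ and $D$. Unvisited children have a fixed default value $Q\in[0,1]$, and ties go to the first child.

We use the chain of [4, 18], with $\mathcal E=\emptyset$ and $P\equiv1/2$. It has max nodes $0,\dots,D-1$ and a *target* leaf $D$. The first child of node $h$ is a *side leaf*, and its second child is node $h+1$. Orseau and Munos [18] treat $f(n)=c_{\rm puct}\sqrt n$ by showing that deep nodes get too few visits. A general $f$ can also fail in the opposite way, by making deep nodes explore so much that their averages hide the target. The proof below chooses the scale of the rewards so that both effects are available.

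**Theorem 5.** Fix $\gamma\in(0,1)$. For all sufficiently large $T$, put $D=\lceil2\ln\ln T/\ln(1/\gamma)\rceil$. For every count-based rule, there are deterministic rewards on the chain of depth $D$ for which
$$R_T\ge\frac{T^\gamma}{20D^2}.$$
In contrast, B-PUCT with the same prior and $A=2^{D+1}$ has $R_T\le2^{D+1}=(\ln T)^{O(1)}$ for all deterministic rewards on this chain.

*Proof.* Every leaf has weight at least $2^{-D}$, so the claim about B-PUCT follows from Theorem 1.

*Step 1: the scale.* Put $F=f/2$, $T'=\lfloor T/2\rfloor$ and $H(n)=\min\{F(n),n\}$. We choose an integer $m$ and a gap $\Delta$.

- If $H(n)<n^\gamma$ for all $1\le n\le T'$, put $m=0$ and $\Delta=1/(4D^2)$.
- Otherwise, let $m$ maximize $H(n)/n^\gamma$ over $1\le n\le T'$, and put $\Delta=H(m)/(4D^2m)$. Here $m^\gamma\le H(m)\le m$.

Let $s=\max\{m,1\}$. In both cases $H(n)<n$ for $m<n\le T'$, so $F=H$ on this range. Since $F$ is nondecreasing, we obtain

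$$4D^2\Delta\,m\ \le\ F(n)\ \le\ 4D^2\Delta\,s\,(n/s)^\gamma\qquad\text{for }m<n\le T'.\tag{7}$$

Moreover, $T^{\gamma-1}/(4D^2)\le\Delta\le1/(4D^2)$.

*Step 2: the case $m>T/4$.* Then $F(n)\ge T^\gamma/4$ for all $n\ge T'$. Give reward $1$ to the side leaf of the root and $0$ to all other leaves. Then $R_T$ is the number of visits to node $1$.

We may assume $R_T\le T/4$. Some round after $T'$ then selects the side leaf of the root. In that round the side leaf has at least $T'-R_T$ visits and node $1$ has at most $R_T$. Comparing their indices gives
$$\frac1{R_T+1}\le\frac4{T^\gamma}+\frac1{T'-R_T+1}\le\frac8{T^\gamma}.$$
So $R_T\ge T^\gamma/8-1$, which suffices for large $T$.

*Step 3: the case $m\le T/4$.* Give reward $\nu_h=(D-1-h)\Delta$ to the side leaf of node $h$, and reward $D\Delta$ to the target. We show that the target is reached at most $m$ times in the first $T'$ rounds. Every other round costs at least $\Delta$, so this gives $R_T\ge\Delta(T'-m)\ge T^\gamma/(20D^2)$.

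Suppose that visit number $m+1$ to the target occurs within the first $T'$ rounds. Just before that round, let $n_h$ and $Q_h$ be the count and the average of node $h$, and let $n_h'$ be the count of its side leaf. The first visit to a node goes to its side leaf, so $n'_h\ge1$. We have $n_D=m$, $n_h=n_{h+1}+n'_h$, and $m<n_h<T'$ for $h<D$. For $h\le D-2$, the choice made by node $h$ in this round implies

$$Q_{h+1}+\frac{F(n_h)}{n_{h+1}+1}\ \ge\ \nu_h+\frac{F(n_h)}{n'_h+1}.\tag{8}$$

Write $x_h=n_h/s$. There are two possibilities at each such $h$.

If $n_{h+1}<4Dm$, we use $Q_{h+1}-\nu_h\le D\Delta$ and the left side of (7). Then (8) gives
$$\frac1{n'_h+1}\le\frac1{n_{h+1}+1}+\frac1{4Dm}\le\frac2{n_{h+1}+1}.$$
Since $n_h'\ge1$, it follows that $n'_h\ge n_{h+1}/4$.

If $n_{h+1}\ge4Dm$, we use that only $m$ of the visits to node $h+1$ have reached the target. This gives
$$Q_{h+1}\le\nu_h-\Delta+\frac{(D+1)\Delta m}{n_{h+1}}\le\nu_h-\frac\Delta2.$$
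Then (8) forces $n'_h>n_{h+1}$ and $F(n_h)\ge\Delta n_{h+1}/2$. By the right side of (7),

$$x_h^\gamma\ge\frac{x_{h+1}}{8D^2}.\tag{9}$$

In either case $x_h\ge\frac54x_{h+1}$, and we start from $x_{D-1}\ge1$. Let $G=(8D^2)^{1/(1-\gamma)}$. After $D_1=\lceil\log_{5/4}(eG)\rceil$ steps toward the root, we have $x\ge eG>4D$. From then on (9) applies, and it can be rewritten as
$$\ln(x_h/G)\ge\gamma^{-1}\ln(x_{h+1}/G).$$
After $D_2=\lceil\ln\ln T/\ln(1/\gamma)\rceil$ further steps, $x\ge T$. Since $D_1=O(\log D)$, we have $1+D_1+D_2\le D$ for large $T$. Thus $n_0\ge T$, which contradicts $n_0<T'$. ∎

By Remark 2, the separation persists if B-PUCT uses the same average $Q$ as the count-based rules, with $A=(D+2)2^D$. The two rules then differ only in whether a node takes its budget from its own visit count or from its parent.

## 7 Conclusion

We have shown that average backups are compatible with optimal regret on trees of any depth. It is enough for each node to give its children budgets that cover their own exploration. The resulting rule is a small change to PUCT, and it has prior-dependent guarantees under noise, chance and adversarial play. No monotone schedule based on visit counts matches it.

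The results have three limitations. The bound for games has a logarithmic factor that we have not shown to be necessary. The parameter $A$ must be chosen for the horizon and for the expected quality of the prior, although Theorem 4 shows that some such trade-off is unavoidable. Finally, the paper is purely theoretical, and we make no claim about playing strength with trained networks.

## A Proof of Lemma 2

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^q$ with probability at most $e^{-q}$. Let $X_n=\sum_{m\le n}(\mu-Y_m)$. For $x>0$, the event $\mu-\Gamma>x$ implies that $X_n>\alpha+xn$ for some $n$.

(a) By Hoeffding's lemma, $\exp(\lambda X_n-n\lambda^2/8)$ is a supermartingale for every $\lambda>0$. Taking $\lambda=8x$ gives $\Pr(\mu-\Gamma>x)\le e^{-8\alpha x}$. Integrating over $x$ proves the claim.

(b) If $V=0$, then $\Gamma=\mu$, so let $V>0$. Put
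$$\psi(\lambda)=\frac{e^\lambda-1-\lambda}\lambda=\sum_{l\ge1}\frac{\lambda^l}{(l+1)!}.$$
Since $\mu-Y_m\le1$, Bennett's bound gives $E[e^{\lambda(\mu-Y_m)}]\le e^{\lambda\psi(\lambda)V}$. So $\exp(\lambda X_n-n\lambda\psi(\lambda)V)$ is a supermartingale, and
$$\Pr\big(\mu-\Gamma>V\psi(\lambda)\big)\le e^{-\lambda\alpha}\qquad\text{for all }\lambda>0.$$

The function $\psi$ increases continuously from $0$ to $\infty$. Hence $\mu-\Gamma$ is stochastically dominated by $V\psi(\xi/\alpha)$, where $\xi$ is a standard exponential variable. Using $E[\xi^l]=l!$ and $\alpha\ge2$, we get
$$E[\mu-\Gamma]\le V\sum_{l\ge1}\frac1{(l+1)\alpha^l}\le\frac V{2(\alpha-1)}\le\frac V\alpha.\qquad∎$$

## B Proof of Lemma 3

(a) We prove by induction that the right side exceeds the left side by at least $\beta[i]$. This holds with equality at a terminal, and an inner max node changes nothing. At an inner chance node, the children supply an excess of at least $\sum_j\beta[j]\ge\beta[i]+\alpha[i]$, and the node itself uses $\alpha[i]$.

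(b) At an inner chance node, $0\le\theta[i]\le\bar\theta[i]$ implies $\sum_jp[i,j]\theta[j]^2-\theta[i]^2\ge V[i]$. Telescoping below any $j\in\sigma$ therefore gives

$$\sum_{\text{inner chance }i\preceq j}\rho[i]V[i]\ \le\sum_{\text{terminals }k\preceq j}\rho[k]\theta[k]^2\ \le\ \rho[j].\tag{10}$$

Fix $x>0$, and let $U=\{i\in\sigma:\beta[i]\le x\}$. This set is closed under taking descendants in $\sigma$. Let $U_0$ be the set of its highest nodes. Then
$$\sum_{j\in U_0}\rho[j]=\sum_{\text{terminals }k:\ \alpha[k]\le x}\rho[k].$$
Call this quantity $\omega(x)$. We split the inner chance nodes with $\alpha[i]\le x$ into two groups.

For those in $U$, (10) shows that the terms $\rho[i]V[i]$ sum to at most $\omega(x)$.

A node $i\notin U$ with $\alpha[i]\le x$ has exactly one child $j^*$ outside $U$, and its other children lie in $U_0$. A variance is at most the mean squared distance to any fixed point, so
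$$\rho[i]V[i]\le\rho[i]\sum_jp[i,j]\big(\theta[j]-\theta[j^*]\big)^2\le\sum_{j\in\mathcal C_i\cap U_0}\rho[j].$$
Every node has at most one parent, so this group also contributes at most $\omega(x)$.

Hence the sum of $\rho[i]V[i]$ over the inner chance nodes with $\alpha[i]\le x$ is at most $2\omega(x)$. Multiply by $x^{-2}$ and integrate over $x>0$. Since $\int_\alpha^\infty x^{-2}dx=1/\alpha$, this gives the claim. ∎

## C Proof of Theorem 4

Put $\varepsilon_k=1/(A\pi[k])\le1/4$. In the base instance, the leaves in the subtree of $k\in\mathcal K$ have mean $1/2-\varepsilon_k$, and all other leaves have mean $1/2$. Let $N_k=E[n[k,T]]$ in this instance. Its expected regret is $\sum_k\varepsilon_kN_k$.

Suppose that this is less than $A/200$. Since $A/200\le\sum_kA\pi[k]/100$, some $k$ has $\varepsilon_kN_k<A\pi[k]/100$. For this $k$,
$$N_k<\frac1{100\,\varepsilon_k^2}\le\frac T{100}.$$

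Form a second instance by raising the means in the subtree of $k$ to $1/2+\varepsilon_k$. The Kullback–Leibler divergence from $\mathrm{Ber}(1/2-\varepsilon)$ to $\mathrm{Ber}(1/2+\varepsilon)$ is $2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}$, which is at most $16\varepsilon^2$ for $\varepsilon\le1/4$. By the chain rule, the divergence between the two laws of the history is at most $16\varepsilon_k^2N_k<0.16$. By Pinsker's inequality, their total variation distance is less than $0.29$.

In the second instance we therefore have $E[n[k,T]]\le N_k+0.29T\le0.3T$. Every round that avoids $k$ costs at least $\varepsilon_k$ in expectation. So $E[R_T]\ge0.7\,\varepsilon_kT\ge T/(2A\pi[k])$. ∎
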